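# Metastability and Backward Condensation in Mamba Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

The depth dynamics of Mamba has been studied in two limits: many tokens at bounded depth, and infinite depth at fixed length. We determine what happens between them when the inputs are independent and the mean write to the state vanishes. For general weights, under a spectral nondegeneracy condition, the first $xT$ of $T$ tokens stay at their inputs until depth $(\log T+O(1))^2/(16\lambda x)$ and then move. The constant $\lambda$ is explicit and does not depend on the decay or the Mamba-3 rotation. For isotropic aligning blocks we follow the flow up to depth proportional to $T$. A sharp front travels *backward* through the sequence, and the tokens behind it form one cluster. The cluster wanders along a normalized stationary Gaussian process in log-depth. For a constant content kernel, it settles on the first token at depth of order exactly $T$.

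## 1. Introduction

Geshkovski et al. [8] treat a deep transformer as a flow of particles on a sphere, and Karagodin et al. [11] show that with a causal mask and identity values this flow ends at the first token. Two parts of this theory are available for selective state space models (SSMs) [5, 9, 12]. At fixed length $T$, Vo et al. [16] and Nguyen et al. [14] study infinite depth, and the latter give conditions under which every token tends to the first token or its antipode. At bounded depth, Chang, Tsai, Wertheimer and Ye [3] show that $T\to\infty$ yields a causal Volterra equation. They observe that the limits may fail to commute, and they ask about clustering and metastability at long times. Their Grönwall bound gives no information beyond depth of order $\log T$.

We address this question for independent inputs. The mechanism is the feature that [3] singles out: the scan is not row-normalized. A Volterra operator with bounded kernel has spectral radius zero, so it cannot amplify perturbations at an exponential rate. At position $x$ and depth $t$ it amplifies them by roughly $e^{2\sqrt{\lambda xt}}$. Sampling noise of size $T^{-1/2}$ therefore becomes visible on the hyperbola $16\lambda xt=\log^2T$, and the last tokens move first.

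Our contributions are: (i) a proof of this law for the nonlinear particle system, with general weights and with frozen or recomputed gates (Theorem 1); (ii) for aligning blocks, the location of every token outside a thin front, simultaneously at all depths up to a small multiple of $T$ (Theorem 2 and Corollary 3); and (iii) for the constant kernel, a matching bound on the depth of first-token collapse (Proposition 4). In that case the dense-token limit describes the flow for $t\ll\log^2T$ and the long-depth limit describes it for $t\gg T$. Between them lies a third regime, which neither limit detects.

## 2. Balanced Selective SSMs as Particle Systems

Let $\mathbb S$ be the unit sphere in $\mathbb R^d$ and $P_u=I-uu^\top$. The inputs $\bar u_1,\bar u_2,\dots\in\mathbb S$ are i.i.d. with law $\mu$. In the constant-horizon scaling of [3], the scan and the depth flow are

$$h_i=e^{A(u_i,\bar u_i)/T}h_{i-1}+\tfrac1T\,b(u_i,\bar u_i),\qquad \frac{du_i}{dt}=f(u_i)h_i,\qquad h_0=0,\quad u_i(0)=\bar u_i. \tag{1}$$

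The state $h_i$ lies in a fixed finite-dimensional real space. The matrix $A$, the *write* $b$ and the *read* $f$ are arbitrary smooth functions, with $f(u)h$ tangent to $\mathbb S$ at $u$.

The particle system of [3] corresponds to

$$A=\Delta\,(-a+J_\theta),\qquad b=\Delta\,B(u)\big(S_o\,\mathrm{SiLU}(S_xu)\big)^\top,\qquad f(u)h=P_uh^\top C(u).$$

Here $B,C\in\mathbb R^N$ are the content features, $J_\theta$ generates the Mamba-3 rotation, and $\Delta=\Delta(\bar u)>0$ is the frozen gate. We divide by $T$ rather than by the total clock time $\sum_i\Delta_i$, which keeps the system causal. Taking $\Delta=\Delta(u)$ gives gates recomputed at every depth. Several heads, MIMO states and output gates also fit (1).

Call the block **balanced** if $\mathbb E\,b(\bar u,\bar u)=0$. In the example this is a linear condition on $S_o$. For any $\mu$ and any other weights, a correction of $S_o$ of rank at most $N$ enforces it. Define the *response matrix* and the *gain* by

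$$M=\mathbb E\big[D_ub(\bar u,\bar u)f(\bar u)\big],\qquad \lambda=\max_{z\in\operatorname{spec}M}(\operatorname{Re}\sqrt z)^2=\max_{z\in\operatorname{spec}M}\frac{|z|+\operatorname{Re}z}{2}.$$

Eigenvalues attaining the maximum are *leading*, and $\Pi_z$ denotes the spectral projection. The block is **nondegenerate** if $\lambda>0$, the leading eigenvalues are semisimple, and $\Pi_zb(\bar u,\bar u)$ is not almost surely zero for some leading $z$.

The last condition is automatic in the example when $\mu$ has a density. The derivative of a smooth function vanishes almost everywhere on its zero set, so $\Pi_zb=0$ almost surely would force $\Pi_zM=0$.

## 3. Main Results: Delay, Condensation and Collapse

For $x\in(0,1]$, let $t_\eta(x)$ be the first depth at which $|u_i(t)-\bar u_i|\ge\eta$ for some $i\le xT$. We write $O_{\mathbb P}(1)$ for a sequence bounded in probability.

**Theorem 1 (Sharp metastability).** *Let the block be balanced, fix $x\in(0,1]$, and let $T\to\infty$.*

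*(a) If $K>0$ and $16\lambda xK<1$, there is $c>0$ such that, with probability tending to one, $|u_i(t)-\bar u_i|\le T^{-c}$ for all $i\le xT$ and $t\le K\log^2T$.*

*(b) If the block is nondegenerate, there is $\eta_0>0$ such that for every $\eta\in(0,\eta_0]$,*

$$\boxed{\,t_\eta(x)=\frac{(\log T+O_{\mathbb P}(1))^2}{16\,\lambda\,x}\,}$$

**Remark (causality destabilizes).** With $A=0$ and no causal mask, the linearized dynamics is $\dot h=Mh$, and exponential growth requires an eigenvalue with positive real part. With the mask, any eigenvalue outside $(-\infty,0]$ gives $\lambda>0$.

**Remark (approximate balance).** Add $\varepsilon_Tb_0$ to the write of a balanced nondegenerate block. Suppose that $\Pi_zb_0\ne0$ for some leading $z$ and that $\sqrt{(\log T)/T}\ll\varepsilon_T\ll1$. The delay persists:

$$2\sqrt{\lambda x\,t_\eta(x)}=\log(1/\varepsilon_T)+\tfrac12\log\log(1/\varepsilon_T)+O_{\mathbb P}(1). \tag{2}$$

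**Aligning blocks.** To follow the flow beyond its onset, we take the counterpart of the isotropic transformer model of [8]:

$$\frac{du_i}{dt}=\frac1T\sum_{j\le i}e^{-a(i-j)/T}\,\kappa(\langle u_i,u_j\rangle)\,P_{u_i}u_j,\qquad a\ge0. \tag{3}$$

The inputs are uniform on $\mathbb S$. The content kernel $\kappa$ is a polynomial, so $\kappa(\langle u,v\rangle)=\langle C(u),B(v)\rangle$ for finitely many features. Call the block **aligning** if

$$U(\xi)=(d-1)\,\xi\,\kappa(\xi)-(1-\xi^2)\,\kappa'(\xi)$$

is strictly increasing on $[-1,1]$. The quantity $U(\langle u,v\rangle)$ is the rate at which a token at $v$ contracts volume at $u$. Examples are $\kappa(\xi)=1+\kappa_1\xi$ with $|\kappa_1|\le(d-1)/(2d)$.

Aligning blocks are balanced and nondegenerate, with $\lambda=\mathbb E[(1-\xi^2)\kappa(\xi)]$, where $\xi$ is one coordinate of a uniform point (Appendix C). For $0<t<T$ put

$$n(t)=\frac{T\log^2(T/t)}{16\lambda t},\qquad p(t)=\frac{4\lambda t}{T\log(T/t)},\qquad \mathbf e(t)=\frac{\sum_{j\le n(t)}e^{-p(t)j}\,\bar u_j}{\big|\sum_{j\le n(t)}e^{-p(t)j}\,\bar u_j\big|}.$$

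**Theorem 2 (Backward condensation).** *Let (3) be aligning and $d\ge3$. For every $\varepsilon\in(0,1)$ there is $\tau_0>0$ with the following property. For all large $T$, with probability at least $1-\varepsilon$, simultaneously for all $0<t\le\tau_0T$ and all $i\le T$,*

$$|u_i(t)-\bar u_i|\le\varepsilon\quad\text{if } i\le(1-\varepsilon)\,n(t),\qquad\qquad |u_i(t)-\mathbf e(t)|\le\varepsilon\quad\text{if } i\ge(1+\varepsilon)\,n(t).$$

The weights in $\mathbf e(t)$ concentrate on the first $O(n(t)/\log(T/t))$ inputs, so the cluster is steered by tokens that have not yet moved. This window shrinks with depth, which keeps the cluster in motion.

**Corollary 3 (Wandering consensus).** *In the setting of Theorem 2, let $\log^2T\ll t_T\ll T$ and $x\in(0,1]$. The finite-dimensional laws of $s\mapsto u_{\lceil xT\rceil}(e^st_T)$ converge to those of $\mathcal G(s)/|\mathcal G(s)|$. The coordinates of $\mathcal G$ are independent centered Gaussian processes with covariance $1/\cosh((s-s')/2)$. The limit is independent of any fixed finite set of inputs, including $\bar u_1$.*

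**Proposition 4 (Collapse at linear depth).** *Let $\kappa\equiv1$ and $d\ge3$. For every $\varepsilon>0$ there is $K$ such that, for all large $T$, with probability at least $1-\varepsilon$, we have $|u_i(t)-\bar u_1|\le\varepsilon$ for all $i\le T$ and $t\ge KT$.*

## 4. Discussion

The results concern weight-tied blocks, independent inputs, a memory horizon proportional to $T$, and the single-tap scan. Theorem 1 includes the SiLU features of [3], whereas Theorem 2 needs isotropic polynomial features. The upper bound on the collapse depth is proved only for constant $\kappa$. We do not treat fixed memory horizons, or Theorem 2 in dimension two, where our small-ball estimate fails.

The closest rigorous work is that of Bruno, Pasqualotto and Agazzi [2]. They show that unmasked attention leaves the uniform state at depth of order $\log T$, and they follow it for a bounded time afterward. We use their division into linear and nonlinear stages and their spherical-harmonic spectrum. Duerinckx, Geshkovski and Rossi [7] reduce the correlations of row-normalized causal attention at fixed depth to a Goursat problem solved by Bessel functions. Our linear problem is a matrix analogue. For Mamba, the limits in [3, 4] hold at bounded depth, and the attraction theorem of [14] holds at fixed length.

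The squared logarithm has a precedent in optics. Polder, Schuurmans and Vrehen [15] obtained a delay of this form for superfluorescence from Maxwell–Bloch equations with a fluctuating source. Our passage from linear to nonlinear growth follows the pattern of Guo and Strauss [10]. Invariant caps are standard in attention dynamics [8], and the Möbius structure in Appendix E comes from the Kuramoto model on spheres [13]. The process in Corollary 3 is known from random polynomials [6].

**Appendix organization.** Appendix A compares the scan with a linear Goursat problem. Appendix B proves Theorem 1 and (2). Appendix C identifies the front, and Appendix D proves Theorem 2 and Corollary 3. Appendix E proves Proposition 4.

## Appendix A. From the Scan to a Goursat Problem

**Step 1: Coordinates.** Continue (1) to all $i\ge1$, which does not affect the first $T$ tokens. Let $\mathcal F_i$ be generated by $\bar u_1,\dots,\bar u_i$. Put $\omega=\sqrt\lambda$, $\tau=t/T$ and $H_i=Th_i$. From now on the depth argument is $\tau$, so $\partial_\tau u_i=f(u_i)H_i$. For $i\le4T$, the recursion and its derivative give

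$$|H_i|\le Ci,\qquad |H_i-H_{i-1}|\le C,\qquad|\partial_\tau H_i|\le Ci^2. \tag{4}$$

For small $\delta>0$ write $L=\log(1/\delta)$. A *frame* is a pair $(\delta,r)$ with $1\le r\le L^2$ and $r/\delta\le2T$. We use the coordinates $X=i\delta$ and $Y=\tau/\delta$ on $[0,2r]^2$, and set $\sigma=X+Y-2r$. Define

$$g(X,Y)=\delta H_{\lfloor X/\delta\rfloor}(\delta Y),\qquad I(X,Y)=\int_0^Y|g(X,Y')|\,dY',\qquad \mathsf A=\frac{\mathbb EA(\bar u,\bar u)}{\delta T},$$

$$Z(X)=\delta\sum_{j\le X/\delta}b(\bar u_j,\bar u_j),\qquad \chi=\sup_{X\ge0}\frac{|Z(X)|}{1+X}.$$

Then $\partial_Yu_i=f(u_i)g(i\delta,Y)$, $|u_i-\bar u_i|\le CI$ and $\|\mathsf A\|\le C/r$.

For fixed $X$, let $\Phi_{X,Y}$ be the flow in $Y$ of the field $u\mapsto f(u)g(X,Y)$, and put

$$m[g](X,Y)=\int\big(b(\Phi_{X,Y}v,v)-b(v,v)\big)\,\mu(dv).$$

Differentiating in $Y$ gives

$$|\partial_Ym[g]|\le C|g|,\qquad \Big|m[g]-M\int_0^Yg\Big|\le CI^2. \tag{5}$$

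Nothing in this appendix uses balance.

**Step 2: Averaging.**

**Lemma 5.** *With probability tending to one as $\delta_1\to0$, uniformly in $T$, the following holds in all frames with $\delta\le\delta_1$. If $I(X',Y)\le\sqrt L$ for all $X'\le X$, then*

$$\Big|g(X,Y)-Z(X)-\int_0^X(\mathsf Ag+m[g])\,dX'\Big|\le\delta^{1/3}g^*+\delta^{2/3}+\frac Cr\int_0^X|g|\,I\,dX', \tag{6}$$

*where $g^*$ is the supremum of $|g|$ on $[0,X]\times[0,Y]$.*

*Proof.* Let $\Psi^i_\tau$ be the flow of $f(\cdot)H_{i-1}$. It is $\mathcal F_{i-1}$-measurable. Let $D_i(\tau)$ be

$$b(\Psi_\tau^i\bar u_i,\bar u_i)-b(\bar u_i,\bar u_i)+T^{-1}A(\bar u_i,\bar u_i)H_{i-1}(\tau)$$

minus its conditional mean given $\mathcal F_{i-1}$. That mean is $(m[g]+\mathsf Ag)((i-1)\delta,Y)$.

Sum the identity $H_i-H_{i-1}=b(u_i,\bar u_i)+T^{-1}A(u_i,\bar u_i)H_{i-1}+O(1/T)$ and multiply by $\delta$. By (4) and Grönwall's inequality, $|u_i-\Psi^i_\tau\bar u_i|\le C\delta re^{C\sqrt L}=\delta^{1-o(1)}$. Replacing $A(u_i,\bar u_i)$ by $A(\bar u_i,\bar u_i)$ costs the last term of (6). Up to $\delta^{1-o(1)}$, the remaining error is $\delta\sum_{i\le X/\delta}D_i(\tau)$.

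Fix integers $\ell\le2T$, $k\le\min(4T,\ell\log^3\ell)$ and $1\le q\le\ell^2$, and fix a multiple $\tau\le\ell^{-1}\log^3\ell$ of $\ell^{-5}$. The variables $D_i(\tau)\mathbf 1\{\sup_{[0,\tau]}|H_{i-1}|\le q\}$ are martingale differences bounded by $Cq\ell^{-1}\log^3\ell$. By Azuma's inequality, their sum over $i\le k$ has norm at most $q\ell^{-2/5}$, except with probability $Ce^{-\ell^{1/6}}$. These probabilities are summable over all $(\ell,k,q,\tau)$.

In a given frame take $\ell=\lfloor1/\delta\rfloor$ and $q=\lfloor g^*/\delta\rfloor+1$. Round $\tau$ down to the grid, which by (4) changes the sum by at most $Ck^2\ell^{-5}$. The remaining error is then at most $\delta^{1/3}g^*+\delta$. ∎

**Step 3: The linear problem.** Consider

$$y(X,Y)=\phi(X,Y)+\int_0^X\Big(\mathsf Ay+M\int_0^Yy\,dY'\Big)dX', \tag{7}$$

and let $y_0$ be its solution for $\phi=Z$. A *lower set* is a subset of $[0,2r]^2$ that contains $[0,X]\times[0,Y]$ whenever it contains $(X,Y)$.

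**Lemma 6.** *(a) Let $c>\omega$. If $|\phi|\le e^{c(X+Y)}$ on a lower set, then $|y|\le C_ce^{c(X+Y)}$ there.*

*(b) Suppose $\lambda>0$ and the leading eigenvalues are semisimple. Put $\varrho=1+|X-r|+|Y-r|$. Then for large $r$, on $[0,2r]^2$,*

$$y_0=\sum_{z\text{ leading}}e^{\sqrt z\,\sigma}v_z+O\big(\chi\, r^{-3/2}\varrho^2e^{\omega(X+Y)}\big),$$

*where*

$$v_z=e^{2r\sqrt z}E_z\,\delta\sum_{j\ge1}e^{-\sqrt z\,\delta j}b(\bar u_j,\bar u_j),\qquad E_z=\frac{e^{r\Pi_z\mathsf A\Pi_z}\Pi_z}{(4\pi r\sqrt z)^{1/2}}.$$

*Proof.* Put $Q(\zeta)=M/\zeta+\mathsf A$ and

$$G(X,Y)=\frac1{2\pi \mathrm i}\oint e^{\zeta Y+XQ(\zeta)}\,\frac{d\zeta}{\zeta},$$

where the contour surrounds $0$. The Laplace transform in $Y$ solves (7):

$$y=\phi+\int_0^X\mathsf Ae^{(X-X')\mathsf A}\phi(X',Y)\,dX'+(\partial_X\partial_YG)*\phi, \tag{8}$$

where $*$ is convolution on the quadrant.

For $c'>0$, let $\Gamma_{c'}$ be the boundary of the part of a large disc where $\operatorname{Re}\zeta\le c'$. On its arc, $\|M/\zeta\|<c'$. On its vertical side, $1/\zeta$ lies on the circle with diameter $[0,1/c']$, so every eigenvalue $z$ satisfies

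$$\operatorname{Re}(z/\zeta)\le\frac{|z|+\operatorname{Re}z}{2c'}\le\frac\lambda{c'}. \tag{9}$$

For (a), take $\omega<c'<c$. By compactness, $\|e^{XM/\zeta}\|\le Ce^{c'X}$ on $\Gamma_{c'}$. Adding $\mathsf A$ costs a bounded factor, because $X\|\mathsf A\|\le C$. Hence $\|\partial_X\partial_YG\|\le Ce^{c'(X+Y)}$, and (8) gives (a).

For (b), we first show that

$$\partial_XG=\sum_z\sqrt z\,e^{\sqrt z(X+Y)}E_z+O\big(r^{-3/2}\varrho^2e^{\omega(X+Y)}\big). \tag{10}$$

Use $\Gamma_\omega$. In (9), $\operatorname{Re}(z/\zeta)=\omega$ holds only when $z$ is leading and $\zeta=\sqrt z$. Away from these points, $\|e^{XQ}\|\le Ce^{(\omega-c_0)X}$ for some $c_0>0$.

Near $\sqrt z$, let $\Pi(\zeta)=\Pi_z+O(1/r)$ be the Riesz projection of $Q$ for its eigenvalues near $z/\zeta$. Semisimplicity gives $(M-z)\Pi_z=\Pi_z(M-z)=0$. Therefore $\Pi(\zeta)(Q-z/\zeta)\Pi(\zeta)=\Pi_z\mathsf A\Pi_z+O(r^{-2})$, and

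$$e^{XQ}=e^{Xz/\zeta}\big(e^{X\Pi_z\mathsf A\Pi_z}\Pi_z+O(1/r)\big)+O(e^{(\omega-c_0)X}).$$

In particular $\|\partial_XG\|\le Ce^{\omega(X+Y)}$. This proves (10) for $X\le r/2$, where $\varrho\ge r/2$.

For $X\ge r/2$, apply Laplace's method with large parameter $X$. At $\zeta=\sqrt z+\mathrm is$ the phase is $\zeta+z/\zeta=2\sqrt z-s^2/\sqrt z+O(s^3)$. The amplitude $z\zeta^{-2}e^{(Y-X)\zeta}$ has $C^2$ norm $O(\varrho^2e^{\omega(Y-X)})$. This yields (10) with $X$ in place of $r$ in $E_z$, and that replacement costs a relative error $O(\varrho/r)$.

Finally, (8) gives $y_0=Z(X)+\int_0^X\partial_XG(X-X',Y)Z(X')\,dX'$. Insert (10), use $|Z(X')|\le\chi(1+X')$, and note that

$$\int_0^\infty\sqrt z\,e^{-\sqrt zX'}Z(X')\,dX'=\delta\sum_je^{-\sqrt z\delta j}b(\bar u_j,\bar u_j).$$

The term $Z(X)$ and the tail $X'>X$ fit into the error, since $(1+X)e^{-\omega X}\le Cr^{-3/2}\varrho^2$. ∎

**Step 4: Nonlinear comparison.** In this step $\delta$ is small and the conclusion of Lemma 5 holds.

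**Lemma 7.** *Let $c>\omega$ and $c/2\le\gamma\le c$. There is $C_1\ge1$ with the following property. Suppose $\Sigma\ge0$, $0<\vartheta\le1/C_1$ and*

$$\delta^{1/3}\vartheta\, e^{(c-\gamma)\Sigma}+\delta^{2/3}e^{c\Sigma}\le\vartheta^2. \tag{11}$$

*Put $w=\vartheta e^{\gamma(X+Y-\Sigma)}$. If $|y_0|\le w$ on a lower set contained in $\{X+Y\le\Sigma\}$, then on that set $|g-y_0|\le C_1\vartheta^2e^{c(X+Y-\Sigma)}\le w$.*

*Proof.* We induct on the cells in $X$, starting from $g=0$ for $X<\delta$. Suppose $|g|\le2w$ for $X<i\delta$. The jumps of $g$ are $O(\delta)$, while $w\ge\delta^{2/3}$ by (11). So $|g|\le3w$ for $X<(i+1)\delta$.

On that region, (5), (6) and (11) show that $g-y_0$ solves (7) with

$$|\phi|\le Cw^2+3\delta^{1/3}w+\delta^{2/3}\le C\vartheta^2e^{c(X+Y-\Sigma)}.$$

Lemma 6(a) gives the stated bound there, and hence $|g|\le2w$. ∎

**Lemma 8.** *Under the hypotheses of Lemma 6(b), consider a sequence of frames with*

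$$\delta\to0,\quad r\to\infty,\quad 4\omega r\le(1+o(1))L,\quad \sum_z|v_z|\asymp1,\quad \chi\, r^{-3/2}e^{2\omega r}\to0. \tag{12}$$

*Fix $R>0$ and a small $\vartheta>0$, and define $s$ by $e^{\omega s}\sum_z|v_z|=\vartheta/2$. Eventually, on $[0,r+R]^2\cap\{\sigma\le s\}$,*

$$|g|\le2\vartheta e^{3\omega(\sigma-s)/4},\qquad \Big|g-\sum_ze^{\sqrt z\sigma}v_z\Big|\le C_1\vartheta^2e^{5\omega(\sigma-s)/4}+o(1)\,e^{3\omega\sigma/4}.$$

*Proof.* The function $\varrho^2e^{\omega\sigma/4}$ is bounded on $[0,r+R]^2$. So the error in Lemma 6(b) is $o(1)e^{3\omega\sigma/4}$ there. Apply Lemma 7 with $\gamma=3\omega/4$, $c=5\omega/4$ and $\Sigma=2r+s$. Since $s$ is bounded, the left side of (11) is at most $\delta^{1/12-o(1)}+\delta^{1/24-o(1)}$. ∎

## Appendix B. Proof of Theorem 1

Take $\delta=r/(xT)$, with $r$ chosen below. Then $i\le xT$ means $X\le r$, and $xt=rY$. By balance and Kolmogorov's maximal inequality on dyadic ranges of $X$, we have $\chi/\sqrt\delta=O_{\mathbb P}(1)$.

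**Step 1: The frozen phase.** Let $r=\sqrt{xK}\log T$. Since $16\lambda xK<1$, there are $c>\omega$ and $\alpha\in(0,1/12)$ with $e^{2cr}\le\delta^{-1/2+2\alpha}$ for large $T$. By Lemma 6(a), $|y_0|\le\delta^\alpha e^{c\sigma}$ with probability tending to one. Lemma 7 applies on $[0,r]^2$ with $\gamma=c$, $\Sigma=2r$ and $\vartheta=\delta^\alpha$. It gives $I\le C\delta^\alpha$, which proves (a).

**Step 2: Lower bound on the onset.** Let $r=\log(xT)/(4\omega)$, so that $e^{2\omega r}=\sqrt{r/\delta}$. Then

$$|v_z|\asymp\Big|\sqrt\delta\sum_je^{-\sqrt z\delta j}\,\Pi_zb(\bar u_j,\bar u_j)\Big|.$$

By the Lindeberg theorem, the vector on the right converges in law to a centered Gaussian. For some leading $z$ this Gaussian is not identically zero, so it has no atom at zero. Thus (12) holds, with deterministic bounds, outside an event of arbitrarily small probability.

Apply Lemma 8 with $R\ge|s|$. For $i\le xT$ and $Y\le r+s$ it gives

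$$|u_i-\bar u_i|\le C\vartheta e^{3\omega(Y-r-s)/4}.$$

So no such token moves by $\eta$ before $Y=r+s-C_\eta$.

**Step 3: Upper bound on the onset.** Take $Y=r+s$ and $xT-\sqrt T<i\le xT$, so that $X=r-o(1)$. Integrating the second estimate of Lemma 8 gives

$$u_i-\bar u_i=f(\bar u_i)\psi+O(\vartheta^2)+o(1),\qquad \psi=\sum_zz^{-1/2}e^{\sqrt z s}v_z.$$

The $v_z$ lie in eigenspaces of distinct nonzero eigenvalues, so $|\psi|\asymp|M\psi|\asymp\vartheta$. The average of $D_ub(\bar u_i,\bar u_i)f(\bar u_i)$ over these indices tends to $M$ in probability. Hence one of them satisfies $|f(\bar u_i)\psi|\ge c_0\vartheta$, where $c_0>0$ depends only on the block and $\mu$.

Fix $\vartheta$ small enough that this token moves by at least $\eta_0=c_0\vartheta/2$. The onset then occurs at $Y=r+O_{\mathbb P}(1)$. So $\sqrt{xt_\eta(x)}=r+O_{\mathbb P}(1)$, which is (b). ∎

For (2), choose the large solution $r$ of $e^{2\omega r}=\sqrt r/\varepsilon_T$. Since $\sqrt\delta\ll\varepsilon_T$, we have $\chi/\varepsilon_T=O_{\mathbb P}(1)$. The sum $\delta\sum_je^{-\sqrt z\delta j}b(\bar u_j,\bar u_j)$, divided by $\varepsilon_T$, tends to $b_0/\sqrt z$ in probability. So (12) holds, and Steps 2 and 3 apply unchanged.

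## Appendix C. The Condensation Front

**Step 1: The spectrum.** Let $W'=\kappa$, with $W(\langle\cdot,v\rangle)$ of mean zero on $\mathbb S$. Take as state space the mean-zero polynomials on $\mathbb S$ of degree at most $\deg W$, with the $L^2$ norm. Then (3) is the balanced system (1) with

$$A=-a,\qquad b(v)=W(\langle\cdot,v\rangle),\qquad f(u)h=\nabla h(u).$$

Write $(U*h)(u)=\int U(\langle u,v\rangle)h(v)\,\mu(dv)$. Since $U=-\nabla^2W$ for the spherical Laplacian $\nabla^2$, integration by parts gives $Mh=U*h$.

Let $P_\ell$ be the Gegenbauer polynomials with $P_\ell(1)=1$. By the Funk–Hecke formula, the eigenvalue of $M$ on harmonics of degree $\ell$ is

$$z_\ell=\mathbb E[U(\xi)P_\ell(\xi)]=\frac{\mathbb E[(1-\xi^2)U'(\xi)P_\ell'(\xi)]}{\ell(\ell+d-2)}.$$

We have $|P'_\ell|\le P_\ell'(1)=\ell(\ell+d-2)/(d-1)$, with strict inequality almost everywhere for $\ell\ge2$. Thus $|z_\ell|<z_1$ for $\ell\ge2$, and $\|M\|=\lambda=z_1=\mathbb E[(1-\xi^2)\kappa(\xi)]$. Moreover $\Pi_\lambda b(v)$ is a fixed positive multiple of $\langle\cdot,v\rangle$.

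Since $U$ increases and has mean zero, $U(-1)<0<U(1)$. The identities

$$\big((1-\xi^2)^{(d-1)/2}\kappa\big)'=-(1-\xi^2)^{(d-3)/2}U,\qquad U(\pm1)=\pm(d-1)\kappa(\pm1)$$

then show that $\kappa>0$ on $[-1,1]$.

**Step 2: The seed.** Let $S(\delta)=\sum_{j\ge1}e^{-\omega\delta j}\bar u_j$.

**Lemma 9.** *If $d\ge3$, then almost surely, for all small $\delta$,*

$$\chi\le\sqrt\delta\,L^{1/10},\qquad L^{-3/4}\le\sqrt\delta\,|S|\le L^{1/10},\qquad \delta^{3/2}|S'|\le L^{1/10}.$$

*Proof.* The law of the iterated logarithm and summation by parts give all three upper bounds, with $O(\sqrt{\log L})$ in place of $L^{1/10}$.

For the lower bound we use Bentkus's theorem [1]. If independent centered vectors in $\mathbb R^d$ have a sum with identity covariance, then on convex sets the law of the sum differs from the standard Gaussian by at most $C_d$ times the sum of their third absolute moments. Hence

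$$\mathbb P(\sqrt\delta|S|\le y)\le C(y^d+\sqrt\delta).$$

For each integer $k$, apply this with $y=2k^{-3/4}$ at $k$ equally spaced values of $L$ in $[k,k+1)$. The probabilities are summable, since $3d/4-1>1$. Between neighboring values, $\sqrt\delta S$ changes by $O(k^{-9/10})$. The Borel–Cantelli lemma finishes the proof. ∎

Fix $\delta_1$ so that the conclusions of Lemmas 5 and 9 hold for all $\delta\le\delta_1$ on an event $\Omega$ of probability at least $1-\varepsilon/2$. The rest of this appendix is deterministic on $\Omega$, with errors uniform in $T$. Define

$$r(\delta)=\frac1{2\omega}\log\frac{\sqrt L}{\delta|S(\delta)|},\qquad \tau=r\delta,\qquad n_R=\frac{r+R}{\delta},\qquad \mathbf e=\frac{S(\delta)}{|S(\delta)|}.$$

Lemma 9 gives $r=L/(4\omega)+O(\log L)$ and $\delta|r'|+\delta|\mathbf e'|=O(L^{17/20})$. We may therefore regard $\delta,r,n_R$ and $\mathbf e$ as functions of small $\tau$. For fixed $R$, as $\tau\to0$,

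$$\frac{d\log n_R}{d\log\tau}\to-1,\qquad \Big|\frac{d\mathbf e}{d\tau}\Big|=o(1/\delta),\qquad \frac{n_R}{n(T\tau)}\to1,\qquad |\mathbf e-\mathbf e(T\tau)|\to0. \tag{13}$$

Here $n(\cdot)$ and $\mathbf e(\cdot)$ are the functions of Section 3. For the last limit, note that $p(T\tau)=\omega\delta(1+O(L^{-1}\log L))$, and this change of $\delta$ moves $\mathbf e$ by $o(1)$. Also $p(T\tau)n(T\tau)=\frac14\log(1/\tau)$. By the bound on $\chi$, truncating the sum thus changes $\sqrt\delta S$ by only $O(\tau^{1/5})$.

**Step 3: The front profile.** Put $\rho=e^{-a/T}$ and $F(u,v)=\kappa(\langle u,v\rangle)P_uv$. Since $F(u,u)=0$, token $i$ is transported by the $\mathcal F_{i-1}$-measurable flow of $\sum_{j<i}\rho^{i-j}F(\cdot,u_j)$. Let $J_i(\tau)$ be the Jacobian determinant of this flow at $\bar u_i$.

**Lemma 10.** *Given $\eta>0$, for every sufficiently large $R$ there is $\tau_0>0$ such that the following hold on $\Omega$ whenever $\tau\le\tau_0$ and $r/\delta\le2T$.*

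*(a) If $i\delta\le r$ and $\tau'\le\tau$, then $|u_i(\tau')-\bar u_i|\le Ce^{3\omega(i\delta-r)/4}$.*

*(b) $|\delta H_{\lfloor n_R\rfloor}(\tau)-R\,b(\mathbf e)|\le\eta R$.*

*(c) If $n_R=i$ is an integer and $\langle u_i(\tau),\mathbf e\rangle\le-1/2$, then $J_i(\tau)\ge1/3$.*

*Proof. Compactness.* Take any sequence of lengths, outcomes in $\Omega$, and frames $(\delta,r(\delta))$ with $\delta\to0$. By the choice of $r$, we have $v_\lambda=\alpha\langle\cdot,\mathbf e\rangle$ with $\alpha$ in a fixed compact subset of $(0,\infty)$. Also $\chi r^{-3/2}e^{2\omega r}=O(L^{-3/20})$. So Lemma 8 applies.

For $\sigma\ge s$, the increment bound in (4) extends its estimate to $|g|\le C(1+\sigma-s)$. Hence $|g|\le Ce^{3\omega\sigma/4}$ eventually on $[0,r+R']^2$, for each fixed $R'$. This gives (a).

On these squares, (6) gives $g=\int_0^Xm[g]+o(1)$, and the integral is uniformly Lipschitz by (5). Along a subsequence, $\alpha$ and $\mathbf e$ converge and $g(r+\cdot,r+\cdot)$ converges locally uniformly on $\mathbb R^2$. The limit $\mathsf g$ satisfies

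$$\mathsf g(X,Y)=\int_{-\infty}^Xm[\mathsf g]\,dX',\qquad \big|\mathsf g-\alpha e^{\omega\sigma}\langle\cdot,\mathbf e\rangle\big|\le Ce^{5\omega\sigma/4}. \tag{14}$$

Now $\sigma=X+Y$, and the flows start at $Y=-\infty$.

*Uniqueness.* Let $q(\sigma)$ be the supremum of the difference of two solutions of (14) over $X+Y\le\sigma$. Comparing their flows gives, for $\sigma$ bounded above,

$$q(\sigma)\le(\lambda+Ce^{\omega\sigma})\int_{-\infty}^\sigma\int_{-\infty}^{\sigma'}q.$$

We have $q=O(e^{5\omega\sigma/4})$ and $\lambda/(5\omega/4)^2<1$. So $q=0$ for very negative $\sigma$, and then everywhere by Grönwall's inequality.

Problem (14) is invariant under $(X,Y)\mapsto(X+y,Y-y)$ and under orthogonal maps fixing $\mathbf e$. Thus $\mathsf g=\mathsf g_\sigma$ depends on $(X,Y)$ only through $\sigma$, and it is a polynomial in $\xi=\langle u,\mathbf e\rangle$. All subsequential limits are rotations and bounded translates of one profile.

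*Monotonicity.* Let $\Phi_\sigma$ be the flow of $\nabla\mathsf g_\sigma$, let $\nu_\sigma$ be the density of the image of $\mu$ under $\Phi_\sigma$, and put $\mathsf c_\sigma=-\nabla^2\mathsf g_\sigma$. Then

$$\partial_\sigma\mathsf g=W*\nu,\qquad\partial_\sigma\mathsf c=U*\nu,\qquad\log\nu_\sigma(\Phi_\sigma u)=\int_{-\infty}^\sigma\mathsf c_{\sigma'}(\Phi_{\sigma'}u)\,d\sigma'.$$

If $\nu$ is nondecreasing in $\xi$, then so are $W*\nu$ and $U*\nu$. Indeed, let $\langle u-u',\mathbf e\rangle>0$, and let $\mathcal R$ be the reflection exchanging $u$ and $u'$. Then

$$(W*\nu)(u)-(W*\nu)(u')=\int_{\langle v,u-u'\rangle>0}\big(W(\langle u,v\rangle)-W(\langle u',v\rangle)\big)\big(\nu(v)-\nu(\mathcal Rv)\big)\,\mu(dv)\ge0,$$

and the same holds for $U$.

By (14), $\partial_\xi\mathsf c$ and $\partial_\xi\mathsf g$ are positive on $[-1,1]$ for very negative $\sigma$. The flow preserves the order of latitudes. So, as long as $\partial_\xi\mathsf c$ has been positive, $\nu$ is nondecreasing in $\xi$, and both $\partial_\xi\mathsf c$ and $\partial_\xi\mathsf g$ are nondecreasing in $\sigma$. These properties therefore hold for all $\sigma$.

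*Conclusion.* Latitudes evolve by $\xi'=(1-\xi^2)\partial_\xi\mathsf g$, so every point except $-\mathbf e$ tends to $\mathbf e$. Hence $\partial_\sigma\mathsf g\to b(\mathbf e)$. For all large $R$, every subsequential limit satisfies $|\mathsf g_R-Rb(\mathbf e)|\le\eta R/2$. This gives (b).

A nondecreasing density is at most $2$ on $\{\xi\le0\}$. So the Jacobian of $\Phi_R$ is at least $1/2$ at points mapped into that hemisphere. The flow in (c) is generated by $\rho\nabla g(r+R-\delta,Y)$ for $0\le Y\le r$. After the shift by $r$, this field converges in $L^1(dY)$, in a fixed finite-dimensional space of smooth fields. The flow thus converges to $\Phi_R$ in $C^1$, which gives (c). ∎

## Appendix D. Proof of Theorem 2

We choose constants in the order $\beta,\eta,R,\tau_0$. Constants $C$ and $c_k$ do not depend on $R$.

**Step 1: Tokens ahead of the front.** If $r/\delta\le2T$, the first assertion follows from Lemma 10(a) and (13). Otherwise, apply Lemma 10(a) at the later depth where $r/\delta=2T$. That depth is below $\tau_0$ for large $T$, and there $i\delta\le r/2$ for every $i\le T$.

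**Step 2: A moving cap.** Choose $0<\beta<\min(\varepsilon/2,\pi/8)$ with $U(-\cos2\beta)<0$. Put $\Lambda=R/\delta$, and let $\theta_i$ be the angle between $u_i$ and $\mathbf e$. Define $\tau^i$ by $n_R(\tau^i)=i$.

Call token $i\le T$ *released* if $i>n_R(\tau)$. Call it a *straggler* if also $\theta_i>\beta$. No token is released before $\tau^T$.

Suppose that at some depth there are at most $\eta\Lambda$ stragglers. By Lemma 10(b), the field transporting a released token $i$ is

$$\rho^{\,i-\lfloor n_R\rfloor}\Lambda F(\cdot,\mathbf e)+\sum_{n_R<j<i,\ \theta_j\le\beta}\rho^{i-j}F(\cdot,u_j)+O_{C^1}(\eta\Lambda).$$

All these powers of $\rho$ lie in $[e^{-a},1]$. When $\beta\le\theta_i\le\pi-\beta$, each term of the sum contributes at most

$$-\rho^{i-j}\kappa(\langle u_i,u_j\rangle)\big(\sin\theta_i\cos\theta_j-|\cos\theta_i|\sin\theta_j\big)\le0 \tag{15}$$

to $\partial_\tau\theta_i$. When $\theta_i\ge\pi-\beta$, each term has divergence $-\rho^{i-j}U(\langle u_i,u_j\rangle)>0$ at $u_i$.

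Take $\eta$ small in terms of $\beta$, and use (13) to control the motion of $\mathbf e$. The first term of the field then dominates the errors, so for some $c_1>0$,

$$\partial_\tau\theta_i\le-c_1\Lambda\ \text{ if }\beta\le\theta_i\le\pi-\beta,\qquad \partial_\tau\log J_i\ge c_1\Lambda\ \text{ if }\theta_i\ge\pi-\beta. \tag{16}$$

**Step 3: Few Jacobians are large.** A diffeomorphism of $\mathbb S$ preserves total volume, so $\mathbb E[J_i(\tau)\mid\mathcal F_{i-1}]=1$ for deterministic $\tau$.

For integers $\ell\le k\le\ell^2$, put $m_\ell=\lceil6\log\ell/\log(1+\varepsilon/2)\rceil$ and

$$\mathcal B_{\ell,k}=\big\{i>k:\ J_i(1/\ell)\ge\tfrac13(i/k)^{m_\ell}\big\}.$$

Given $\mathcal F_{i-1}$, the index $i$ lies in this set with probability at most $3(k/i)^{m_\ell}$. These bounds sum to at most $3k/(m_\ell-1)$. The exponential Markov inequality and a union bound give, respectively,

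$$|\mathcal B_{\ell,k}|\le\frac{12k}{m_\ell-1},\qquad \mathcal B_{\ell,k}\subset\big(k,(1+\varepsilon/2)k\big), \tag{17}$$

except with probability $e^{-k/m_\ell}+C\ell^{-4}$. For small $\tau_0$, (17) thus holds for all $\ell\ge1/\tau_0$ and all $k\in[\ell,\ell^2]$, with probability at least $1-\varepsilon/2$. We work on the intersection of this event with $\Omega$.

**Step 4: Counting stragglers.** Suppose there are at most $\eta\Lambda$ stragglers throughout $[\tau^T,\tau]$, where $\tau\le\tau_0$. Set

$$\ell=\Big\lceil\tau^{-1}\Big(1+\frac1{\log(1/\tau)}\Big)\Big\rceil,\qquad k=\lceil n_R(1/\ell)\rceil.$$

By (13), $\ell\le k\le\ell^2$ and $k-n_R(\tau)\le C/\delta$. Since $\Lambda\,d\tau=Rr\,d\log\tau$, we have $c_1\int_{1/\ell}^\tau\Lambda\ge c_2R>\pi$ for large $R$.

Let $i>k$ be a straggler at depth $\tau$. Then $\theta_i>\pi-\beta$ throughout $[\tau^i,1/\ell]$. Otherwise, by (16), token $i$ would have entered the cap $\{\theta\le\beta\}$ before $\tau$ and stayed there. Lemma 10(c), (16) and (13) now give

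$$\log\big(3J_i(1/\ell)\big)\ge c_1\int_{\tau^i}^{1/\ell}\Lambda\ge c_3R\,\log\ell\,\log(i/k)\ge m_\ell\log(i/k)$$

for large $R$. So $i\in\mathcal B_{\ell,k}$. By (17), the total number of stragglers at depth $\tau$ is at most $C/\delta$. For large $R$ this is at most $\eta\Lambda/2$.

**Step 5: Conclusion.** Suppose the number of stragglers exceeds $\eta\Lambda$ somewhere in $[\tau^T,\tau_0]$, and let $\tau^*$ be the infimum of such depths. Being a straggler is an open condition, so the bound $\eta\Lambda$ still holds at $\tau^*$. Step 4 improves it to $\eta\Lambda/2$. Immediately after $\tau^*$, no released token leaves the cap, by (16), and at most one new token is released. This is a contradiction.

Step 4 therefore applies at every $\tau\in[\tau^T,\tau_0]$. By (17), no token with $i\ge(1+\varepsilon/2)k$ is a straggler. Since $k/n(T\tau)\to1$ as $\tau\to0$, the second assertion follows from (13). For $\tau<\tau^T$ it is vacuous. ∎

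*Proof of Corollary 3.* For fixed $s$, we have $n(e^st_T)=o(T)$. So Theorem 2 lets us replace the token by $\mathbf e(e^st_T)$. Write $p_s=p(e^st_T)$. Then $p_s\to0$, $p_s/p_0\to e^s$ and $p_s\,n(e^st_T)\to\infty$.

By the Lindeberg theorem, the vectors $\sqrt{2dp_s}\sum_{j\le n(e^st_T)}e^{-p_sj}\bar u_j$ are jointly asymptotically Gaussian. Their coordinates have limiting covariance

$$\lim\frac{2\sqrt{p_sp_{s'}}}{p_s+p_{s'}}=\frac1{\cosh((s-s')/2)}.$$

Deleting finitely many terms changes these vectors by $o(1)$, which gives the independence. ∎

## Appendix E. First-Token Collapse

Let $\kappa\equiv1$, and let $\varepsilon$ be small. We first study the infinite system with $a=0$:

$$\partial_\tau v_i=P_{v_i}V_{i-1},\qquad V_i=\sum_{j\le i}v_j,\qquad v_i(0)=\bar u_i.$$

**Step 1: Collapse without decay.** The flow $\Psi^i$ of $u\mapsto P_uV_{i-1}$ consists of Möbius maps of $\mathbb S$ [13]. Its conformal factor at $u$ is $\exp(-\int_0^\tau\langle V_{i-1},\Psi^iu\rangle)$. Every Möbius map $\Psi$ satisfies

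$$|\Psi u-\Psi u'|^2=|\Psi'(u)|\,|\Psi'(u')|\,|u-u'|^2,\qquad |\Psi'(u)|^{-1}=\cosh y+\langle u,w\rangle\sinh y$$

for some $y\ge0$ and $w\in\mathbb S$. The last expression lies between $e^y(1+\langle u,w\rangle)/2$ and $e^y$.

Let $\phi_i$ be the conformal factor of $\Psi^i$ at $\bar u_i$, so $\phi_1=1$. The map $\Psi^{i+1}$ also carries $\bar u_i$ to $v_i$, with factor $e^{-\tau}\phi_i$. Hence

$$\phi_{i+1}\le\frac{2e^{-\tau}\phi_i}{1+\langle\bar u_{i+1},w\rangle},\qquad |v_{i+1}-v_i|\le2\big(e^{-\tau}\phi_i\phi_{i+1}\big)^{1/2},$$

where $w$ is $\mathcal F_i$-measurable.

For $d\ge3$, the constant $C_0=\mathbb E(2/(1+\xi))^{1/2}$ is finite, and $\mathbb E\phi_i^{1/2}\le(C_0e^{-\tau/2})^{i-1}$. By Cauchy–Schwarz, $\sum_i\mathbb E|v_{i+1}-v_i|^{1/2}\to0$ as $\tau\to\infty$. We may thus fix $K>1$ so that $\sup_i|v_i(K)-\bar u_1|\le\varepsilon$ with probability at least $1-\varepsilon$.

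**Step 2: The tail stays tight.** Take $\tau_0<1$ valid in Theorem 2 both for the given $a$ and for $a=0$. When $a=0$, the system of length $T$ is $(v_i)_{i\le T}$, so the events in Theorem 2 decrease with $T$. Its conclusion therefore holds for the infinite system with probability at least $1-\varepsilon$. On that event, consider

$$\partial_\tau\log|v_{i+1}-v_i|=-\tfrac12\langle V_i,v_i+v_{i+1}\rangle. \tag{18}$$

For large $i$, the right side is at most $-i/2$ on $[\tau_0/2,\tau_0]$. So $\gamma(\tau)=\liminf_i(-i^{-1}\log|v_{i+1}-v_i|)$ is positive at $\tau_0$.

The right side of (18) is always at most $i$ in absolute value. Hence, if $\gamma(\tau)>0$, the increments decay exponentially in $i$, uniformly on $[\tau,\tau+\gamma(\tau)/2]$. On that interval the right side is then $-i+O(1)$, so $\gamma$ increases.

Iterating gives uniform exponential decay on $[\tau_0,K]$. On this interval $v_i\to v_\infty$ uniformly. For a finite random constant $C_*$, we have $\sum_i|v_i-v_\infty|\le C_*$ and $|\partial_\tau v_i|\le\sum_{j<i}|v_j-v_i|\le C_*$. In particular $v_\infty$ is $C_*$-Lipschitz.

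**Step 3: Restoring the decay.** Fix an integer $k\ge2n(T\tau_0)$, a bound that does not depend on $T$. As $T\to\infty$, the first $k$ tokens of (3) converge to $v_1,\dots,v_k$, uniformly on $[0,K]$. On $[\tau_0,K]$, their field on a later token $i$ is therefore

$$\rho^{i-k}\big(kP_uv_\infty+O(C_*+1)\big).$$

By Theorem 2, with probability at least $1-\varepsilon$ all later tokens lie within $\varepsilon$ of $\mathbf e(T\tau_0)$ at $\tau_0$. On the event of Step 2, they then lie within $2\varepsilon$ of $v_\infty$.

Choose $k$ so large that, outside an event of probability $\varepsilon$, the inward pull at distance $3\varepsilon$ from $v_\infty$ exceeds the error term plus the speed of $v_\infty$. By (15), no later token can be the first to leave this cap during $[\tau_0,K]$.

So for large $T$, with probability at least $1-4\varepsilon$, every token lies within $4\varepsilon$ of $\bar u_1$ at $\tau=K$. By (15), a fixed cap of angular radius below $\pi/2$ that contains all tokens does so forever. Replacing $\varepsilon$ by $\varepsilon/4$ proves Proposition 4. ∎
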